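# A Short and Elementary Proof of the OneBatchPAM Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper gives a simpler proof of the main theorem of de Mathelin et al. (2025): with high probability, the $k$-medoids local search FasterPAM returns the same medoids when its objective is evaluated on a single uniform batch of logarithmic size. Each step of FasterPAM keeps the best of $k+1$ sets that are pairwise one swap apart, so all its decisions reduce to one kind of sign test. One application of Markov's inequality to an explicit product bounds the probability that such a test fails. The proof keeps the original hypotheses and constants, does not call on Hoeffding's inequality, and holds for batches drawn with or without replacement.

## Introduction

Given $n$ points and a dissimilarity, the $k$-medoids problem asks for $k$ of the points that minimize the average dissimilarity from a point to its closest selected point. It is usually tackled by local search, in particular by PAM (Kaufman and Rousseeuw 1990) and its accelerated variant FasterPAM (Schubert and Rousseeuw 2021). These algorithms repeatedly swap a medoid with a non-medoid.

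Their weakness is the need for $\mathcal{O}(n^2)$ dissimilarities. OneBatchPAM (de Mathelin et al. 2025) lowers this number to $\mathcal{O}(mn)$ by averaging over one batch of $m$ points, while all $n$ points remain candidate medoids. Its authors show that both algorithms return the same medoids with high probability once $m$ is of order $(D/\Delta)^2\log(Tn)$. Here $D$ is the largest dissimilarity, $\Delta$ is a gap between objectives and $T$ is the number of swaps.

Their proof, the only one we know of, estimates each objective separately. It sets up four instances of Hoeffding's inequality, combines them by splitting events twice, and treats accepted and rejected swaps as two cases.

In this paper, we dispense with the estimation of objectives. We compare the set that *leaves* a step, rather than the one that enters it, with the sets discarded in that step. This merges the two cases and also accounts for the choice of the medoid to remove. It then remains to control the sign of a sum, which takes only Markov's inequality and classical inequalities between means.

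## Related Works

### Local search on samples

Finding the best medoid to remove for each incoming candidate goes back to the interchange heuristics for the $p$-median problem (Teitz and Bart 1968; Whitaker 1983). Sampled decisions were combined with a union bound by Maron and Moore (1993) for model selection and by Hulten and Domingos (2002) for discrete search. Tiwari et al. (2020) and de Mathelin et al. (2025) use this strategy to follow the trajectory of PAM or FasterPAM, and we keep their union bound. Working with differences on shared sample points is also a known idea, used by Greiner (1996) for hill-climbing and by Baharav and Tse (2019) for a single medoid.

### Tail bounds from products

Our product is the method of Chernoff (1952) and Hoeffding (1963) in its betting form (Kelly 1956; Waudby-Smith and Ramdas 2024). Bounding such a product through the extreme outcomes $\pm1$ is familiar from coin betting (Orabona and Pál 2016). The tail bound we obtain is a special case of Theorem 1 of Hoeffding (1963), and we claim no novelty for it. What matters here is that this case suffices and has a direct proof of a few lines. Sampling without replacement is handled by Maclaurin's inequality, a generalization of which plays the same role for U-statistics in Ai et al. (2026).

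## From Swaps to Sign Tests

### Notations

Let $1\le k<n$ and $m,T\ge1$ be integers. Let $\mathcal{X}_n=\{x_1,\dots,x_n\}$ be a dataset with a nonnegative dissimilarity $d$, not necessarily symmetric or metric. The batch indices $\sigma(1),\dots,\sigma(m)$ are drawn uniformly from $\{1,\dots,n\}$, with or without replacement. For a set $\mathcal{M}\subset\mathcal{X}_n$, we write $d(x,\mathcal{M})=\min_{\tilde x\in\mathcal{M}}d(x,\tilde x)$ and

$$
\mathcal{L}(\mathcal{M})=\frac1n\sum_{i=1}^n d(x_i,\mathcal{M}),\qquad
\widehat{\mathcal{L}}(\mathcal{M})=\frac1m\sum_{j=1}^m d(x_{\sigma(j)},\mathcal{M}).
$$

Two sets of $k$ points are *neighbors* if they differ by one swap. Each such set has $k(n-k)\le n^2/4$ neighbors.

We use a single property of the batch. For any $w_1,\dots,w_n\ge0$,

$$
\mathbb{E}\prod_{j=1}^m w_{\sigma(j)}\le\Big(\frac1n\sum_{i=1}^n w_i\Big)^m. \tag{1}
$$

With replacement, this is an equality, by independence. Without replacement, it is Maclaurin's inequality, whose short proof is recalled in Appendix A.

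### FasterPAM and OneBatchPAM

FasterPAM starts from a set $\mathcal{M}_0$ of $k$ medoids and cycles through the data. When it meets a point $x'$ outside the current set $\mathcal{M}$, it finds the best medoid to exchange with $x'$ and makes the swap if the objective decreases. In other words, one *step* is

$$
\mathcal{M}\leftarrow\operatorname*{arg\,min}_{A\subset\mathcal{M}\cup\{x'\},\ |A|=k}\mathcal{L}(A), \tag{2}
$$

with $\mathcal{M}$ preferred in case of a tie. The algorithm stops after $T$ swaps or after a full cycle without a swap. We denote by $\mathcal{M}_t$ its medoids after $t$ swaps, and repeat the last set if it stops early.

OneBatchPAM is the same procedure with $\widehat{\mathcal{L}}$ in place of $\mathcal{L}$. The two algorithms share the initial set and the order of the data, which are fixed before the batch is drawn.

### The guarantee

**Theorem 1** (de Mathelin et al. 2025). *Let $D=\max_{x,x'\in\mathcal{X}_n}d(x,x')$ and*

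$$
\Delta=\min_{0\le t\le T}\ \min_{B\text{ neighbor of }\mathcal{M}_t}\big|\mathcal{L}(\mathcal{M}_t)-\mathcal{L}(B)\big|.
$$

*Let $\delta\in(0,1]$. If $\Delta>0$ and*

$$
m\ge\frac{4D^2}{\Delta^2}\log\Big(\frac{2Tn}{\delta}\Big), \tag{3}
$$

*then, with probability at least $1-\delta$, OneBatchPAM and FasterPAM make the same swaps and return the same medoids.*

*Proof.* Call a *test* any pair $(A,B)$ in which $A$ is one of the $\mathcal{M}_t$, $B$ is a neighbor of $A$, and $\mathcal{L}(B)\ge\mathcal{L}(A)$. The test *fails* if $\widehat{\mathcal{L}}(B)\le\widehat{\mathcal{L}}(A)$. The list of tests does not depend on the batch, and it has at most $(T+1)n^2/4\le Tn^2$ entries.

The $k+1$ sets competing in (2) are pairwise neighbors. Hence, at each step of FasterPAM, the retained set forms a test with every discarded set. If no test fails, the retained set is also the unique minimizer of $\widehat{\mathcal{L}}$ in that step, and by induction the two runs coincide.

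Now fix a test $(A,B)$ and set

$$
\varepsilon=\frac{\Delta}{D},\qquad
y_i=\frac{d(x_i,B)-d(x_i,A)}{D},\qquad
W=\prod_{j=1}^m\big(1-\varepsilon y_{\sigma(j)}\big).
$$

The $y_i$ lie in $[-1,1]$, and their average is at least $\varepsilon$ by the definition of $\Delta$. The test fails exactly when $\sum_j y_{\sigma(j)}\le0$. If $\varepsilon=1$, all $y_i$ equal $1$ and failure is impossible, so we assume $\varepsilon<1$.

By (1), $\mathbb{E}W\le(1-\varepsilon^2)^m$. On the other hand, for $y\in[-1,1]$, the weighted arithmetic–geometric mean inequality gives

$$
1-\varepsilon y=\frac{1+y}{2}(1-\varepsilon)+\frac{1-y}{2}(1+\varepsilon)
\ \ge\ \sqrt{1-\varepsilon^2}\,\Big(\frac{1-\varepsilon}{1+\varepsilon}\Big)^{y/2}.
$$

Multiplying over the batch, we see that failure forces $W\ge(1-\varepsilon^2)^{m/2}$. Markov's inequality and (3) then yield

$$
\mathbb{P}(\text{the test fails})\le(1-\varepsilon^2)^{m/2}\le e^{-m\varepsilon^2/2}\le\Big(\frac{\delta}{2Tn}\Big)^2.
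$$

Summing over at most $Tn^2$ tests, the probability that some test fails is at most $\delta^2/(4T)\le\delta$. $\square$

Table 1 compares the two arguments.

| | de Mathelin et al. (2025) | This paper |
|---|---|---|
| Quantity controlled | error on each objective | sign of a difference |
| Deviation bounds | four, combined by splitting events | one |
| Accepted and rejected swaps | two cases | one case |
| Probabilistic tool | Hoeffding's inequality | Markov's inequality |
| Choice of the removed medoid | not analyzed | covered |

*Table 1: Ingredients of the two proofs of Theorem 1.*

**Does the exact form of the search matter?** The proof needs only that a run involve at most $Tn^2$ pairs of a retained and a discarded set, each with an objective gap of at least $\Delta$. It therefore covers the three descriptions of the search given by de Mathelin et al.

- Their proof examines swaps one at a time and accepts the first improvement. A step then has two competing sets, which are neighbors, and our argument is unchanged.
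- Their pseudo-code follows the rule (2), with $T$ counting passes over the data. With $\Delta$ taken over all visited sets, there are at most $Tn$ steps, each using $k$ tests.
- Their recurrence equations take the best of all swaps, as PAM does. There are at most $T$ steps, each with $k(n-k)$ discarded sets. These need not be neighbors of the retained set, so $\Delta$ must then be read according to their verbal definition, as the smallest gap between two objectives that the exact algorithm computes.

## Discussion and Limitations

**Dependence on the number of medoids.** The form (2) of a step has a further benefit. Each data point is hurt by at most one of the $k+1$ possible removals, and exploiting this divides the batch size (3) by at least $(k+1)/2$. This refinement plays no part in the proof of Theorem 1.

**Proposition 2.** *For the step (2), Theorem 1 remains true when (3) is replaced by*

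$$
m\ge\frac{4D^2}{(k+1)\Delta^2}\log\Big(\frac{Tn^2}{\delta}\Big).
$$

*Proof.* The reduction to tests is the same, and only the product changes. The computation is given in Appendix B. $\square$

**Dependence on the gap.** Like the original result, these guarantees are informative only when $\Delta/D$ is not too small. Appendix B shows that $\Delta\le D/k$ for the step (2), so Proposition 2 does not mean that a larger $k$ makes the problem easier.

**Other batches.** Theorem 1 concerns the plain uniform batch. Neither proof applies to the debiased, reweighted or coreset variants that de Mathelin et al. study experimentally.

## Conclusion and Perspectives

This paper derives the OneBatchPAM guarantee from two observations. The set retained by a step is a neighbor of all the sets it beats, and a batch that reverses one of these comparisons makes a simple product much larger than its mean. A natural next question is whether a similar product can handle the reweighted batch, whose weights depend on the sample.

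## Appendix A. Maclaurin's Inequality

We recall the classical smoothing proof of (1) without replacement. The left-hand side is the average $F$ of $\prod_{i\in I}w_i$ over all index sets $I$ of size $m$. Let $\bar w$ be the mean of the $w_i$.

If the $w_i$ are not all equal, pick $w_p<\bar w<w_q$ and replace them by $\bar w$ and $w_p+w_q-\bar w$. These two numbers are nonnegative, their sum is unchanged, and their product has grown by $(\bar w-w_p)(w_q-\bar w)$. By symmetry, $F=\alpha+\beta(w_p+w_q)+\gamma w_pw_q$, where $\alpha,\beta,\gamma\ge0$ depend only on the other entries. So $F$ does not decrease. Each replacement makes at least one more entry equal to $\bar w$, and at the end $F=\bar w^m$. $\square$

## Appendix B. Proof of Proposition 2

As before, we may assume $\varepsilon=\Delta/D<1$. Consider a step of FasterPAM with $S=\mathcal{M}\cup\{x'\}$, retained set $A$ and a discarded set $B$. For each $C\subset S$ of size $k$, let

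$$
r_i(C)=\frac{d(x_i,C)-d(x_i,S)}{D}\in[0,1].
$$

Fix a point of $S$ closest to $x_i$. Only one set $C$ omits it, so at most one of the $r_i(C)$ is nonzero. The $k+1$ averages $\bar r(C)=\frac1n\sum_i r_i(C)$ therefore sum to at most $1$. Since $\bar r(C)\ge\bar r(A)+\varepsilon$ for $C\ne A$, we get

$$
(k+1)\,\bar r(A)+k\varepsilon\le1.
$$

In particular, $k\varepsilon\le1$. Setting $\lambda=(k+1)\varepsilon/2\le k\varepsilon$, we obtain $0<\lambda<1$ and $(k+1)\,\bar r(A)\le1-\lambda$.

Let $y_i=r_i(B)-r_i(A)$, which is the same quantity as in the proof of Theorem 1, and let $w_i=(1-\lambda)^{y_i}$. At least one of $r_i(A)$ and $r_i(B)$ vanishes, and $u^r\le1+r(u-1)$ for $u>0$ and $r\in[0,1]$. Hence

$$
w_i\le1-\lambda r_i(B)+\frac{\lambda}{1-\lambda}r_i(A)=1-\lambda y_i+\frac{\lambda^2}{1-\lambda}r_i(A).
$$

The average of the $w_i$ is thus at most $1-\lambda\varepsilon+\lambda^2/(k+1)=1-(k+1)\varepsilon^2/4$.

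If the test $(A,B)$ fails, then $\prod_j w_{\sigma(j)}\ge1$. By (1) and Markov's inequality, this has probability at most $e^{-m(k+1)\varepsilon^2/4}\le\delta/(Tn^2)$. Summing over the at most $Tn^2$ tests that arise from a step completes the proof. $\square$
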